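# Max Pooling over Pairs Breaks the Quadratic Barrier: Channel Bounds for CARE on Large Baskets

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CARE model of Alves and Ledent selects the odd-one-out of a triplet through a context vector, obtained by max pooling over pairs of items. Larger groups were left open. We ask how many pooled channels are needed to be exactly correct on all baskets of at most $K$ out of $n$ items, when the networks before and after the pooling may have any size. Pooling over single items needs about $K^2$ channels once $n\ge K^2$, as in nonadaptive group testing. We show that with pairs, $O(K^{5/3}\log n)$ channels suffice for every selection rule. Conversely, $\Omega(\min\{n,K^{\tau}\}/\log^7K)$ channels are necessary, where $\tau=1.618\ldots$ is the golden ratio. This holds already for selecting the number farthest from the mean. For $K^2\le n\le K^{O(1)}$, the exponent of $K$ thus lies between $1.618$ and $1.667$; we do not close this gap. In the same range, pooling over triples is polynomially better than pooling over pairs. The exponent tends to $1$ as the arity grows, but no fixed arity attains $1$.**

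***Index Terms*—Odd-one-out Problem, Max Pooling, Set Representations, Group Testing, Monotone Encodings.**

## I. Introduction

The item that a person picks from a basket depends on what else the basket contains. CARE [1] models this dependence in three steps. A network is applied to every pair of items, and the outputs are max pooled into $d$ channels. A second network turns the pooled vector into a *context vector*. The item farthest from the context vector is then selected.

Alves and Ledent treat baskets of three items and name larger groups as a direction for future work. Since $d$ is also the embedding dimension, the parameter count in their generalization bound contains the term $dn$. It is therefore natural to ask how fast $d$ must grow with the basket size $K$.

Without pairs, there is a classical obstacle. To conceal an item from a max pooling, add one stronger item for each channel that it wins. Preventing this takes about $K^2$ channels [10], [12]. With pairs the argument fails, because each added item forms a new pair with the concealed one, and that pair may win other channels. We show that this effect gives a polynomial saving, and we bound how large the saving can be.

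We make the following contributions, all for exact correctness on every basket and with no limit on network size:

- we construct a pairwise max pooling with $O(K^{5/3}\log n)$ channels that lists the contents of every basket, so CARE can realize every selection rule at this dimension;
- we prove that pairwise max pooling needs $\Omega(\min\{n,K^\tau\}/\log^7K)$ channels, even for the odd-one-out task on a line;
- we bound the effect of pooling over larger tuples, and separate arities one, two and three polynomially when $K^2\le n\le K^{O(1)}$;
- we derive corresponding bounds for monotone encodings whose bits are DNFs of bounded width.

## II. Related Works

**Pooling architectures:** CARE takes its permutational layer from [2]. PointNet [3] max pools over single items, and Janossy pooling [4] aggregates over tuples. For continuous inputs, Wagstaff et al. [5] show that unary pooling needs dimension at least the set size, and they raise the question for higher arity. Syed, Nambiar and Siegel [6] prove a lower bound of order $K^{1/r}$ for $r$-ary sum pooling in fixed input dimension. Zweig and Bruna [7] separate unary from pairwise sum pooling for analytic activations. Reshef and Dym [8] show that piecewise linear sum pooling of arity below the set size is not injective on multisets of real vectors. These results do not cover max pooling on a finite catalogue. Sarangi et al. [9] do treat finite ground sets, but study general embeddings that preserve and reflect inclusion.

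**Group testing:** Unary max pooling with Boolean values is a superimposed code [11]. Such codes exist with length $O(K^2\log n)$ and need length $\Omega(\min\{n,K^2\log n/\log K\})$ [12]. For real values, the quadratic lower bound goes back to Dushnik's work on families of linear orders [10]. Our statements for arity one only recover these known facts, up to logarithms.

**Monotone encodings:** The closest earlier work concerns monotone injective maps from small sets to bit strings. Moran, Naor and Segev [13] introduced them, and Alon and Hod [14] determined the optimal length $\Theta(K\log(n/K))$. We borrow from these papers the idea of passing unresolved items on to a further table. Their model places no limit on how many items are jointly needed to switch on a bit, whereas CARE allows only two. Our construction meets this limit by reacting to each collision separately. We know of no earlier subquadratic construction or polynomially superlinear lower bound for pairs.

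**Tools:** Our lower bound uses the stable committee theorem of Jiang, Munagala and Wang [15], with channels as voters. It also uses an exchangeability argument in the style of the sampling lemma of Gärtner and Welzl [16].

## III. Model and properties

### A. CARE on baskets

The items are $[n]=\{1,\dots,n\}$. A *basket* is a nonempty set of at most $K$ items, where $3\le K\le n$. A *selection rule* assigns to each basket $S$ an item $c(S)\in S$. Logarithms are in base two, and $\tau=(1+\sqrt5)/2$.

**Architecture:** A model of arity $r$ and dimension $d$ has embeddings $x_a\in\mathbb R^d$ and networks $\phi,\bar\phi$. It computes

$$Z(S)=\max_{a_1,\dots,a_r\in S}\phi(x_{a_1},\dots,x_{a_r})\in\mathbb R^d,\qquad \rho(S)=\bar\phi(Z(S)),$$

where the maximum is coordinatewise. It *realizes* $c$ if, on every basket, $c(S)$ is the unique maximizer of $\|\rho(S)-x_a\|$ over $a\in S$. CARE is the case $r=2$.

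For every nonempty set of items $S$, we have

$$Z(S)=\max_{\emptyset\ne A\subseteq S,\ |A|\le r}Z(A).\tag{1}$$

We call any map satisfying (1) an *$r$-ary pooling*, and call its coordinates $Z_j$ *channels*. Every pooling is monotone under inclusion.

**The centroid rule:** This rule regards the items as integers and selects the one farthest from the mean of the basket, with ties broken arbitrarily. On a triplet with a unique closest pair, it selects the item outside that pair.

### B. On the number of channels

*Theorem 3.1:* For each of the following choices, there is an $r$-ary pooling with at most $d$ channels such that, for every basket $S$, the set of nonzero entries of $Z(S)$ is exactly $S$:

1. $r=2^{t-1}$ and $d=192\,t\,K^{1+2/(t+1)}\lceil\log n\rceil$, for any integer $t\ge1$;
2. $r=3$ and $d=1152\,K^{8/5}\lceil\log n\rceil$.

With one further channel, every selection rule is realized by a model of arity $r$ with nonnegative embeddings and bias-free ReLU networks. In particular, dimension at most $384K^{5/3}\lceil\log n\rceil+1$ suffices for CARE.

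*Theorem 3.2:* Let $\beta_2=\tau$, and let $\beta_r=1+1/r$ for $r\neq2$. For every $r\ge1$ there is $c_r>0$ with the following property. If an $r$-ary pooling on $[n]$ has

$$d<c_r\,\frac{\min\{n,K^{\beta_r}\}}{\log^7K}$$

channels, then two baskets containing both $1$ and $n$ have the same pooled vector, although the centroid rule selects $1$ from one and $n$ from the other. Hence no model built on this pooling realizes the centroid rule.

The two theorems also have a Boolean form.

*Corollary 3.3:* Consider injective maps from subsets of $[n]$ of size at most $K$ to bit strings, in which every bit is a monotone DNF of width at most $r$ in the membership indicators. For $r=2$, the least length is $O(K^{5/3}\log^2n)$ and $\Omega(\min\{n,K^\tau\}/\log^7K)$. For every $\varepsilon>0$, some width depending only on $\varepsilon$ allows length $O_\varepsilon(K^{1+\varepsilon}\log^2 n)$.

The proofs are in the Appendix, and Table I collects the exponents. Since $8/5<\tau<5/3<2$, CARE's layer lies polynomially between pooling over single items and pooling over triples.

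**Table I:** Exponent of $K$ in the dimension needed to realize all selection rules, for $K^2\le n\le K^{O(1)}$.

| Arity | Lower bound | Upper bound |
|---|---|---|
| 1 (known) | $2$ | $2$ |
| 2 (CARE) | $\tau=1.618\ldots$ | $5/3=1.666\ldots$ |
| 3 | $4/3$ | $8/5$ |
| fixed $r\ge4$ | $1+1/r$ | $1+2/(2+\lfloor\log r\rfloor)$ |

**The origin of $5/3$:** Each item writes its name in about $K^{1/3}\log n$ cells of a first table. A pair of items can detect a collision there. Each colliding entry makes its owner write in about $K^{2/3}$ cells of a second table. No basket has more than $O(K\log n)$ colliding entries, so the second table stays mostly empty. Yet an item that collides everywhere gets about $K\log n$ fresh attempts, which is enough for a union bound over all baskets.

**The origin of $\tau$:** About $2d$ items attain all the channel maxima, and so conceal any other item. We thin this set by a factor $\theta$ and put back $g(\theta)$ items to repair the channels that are lost. Thinning through an intermediate factor $\theta'$ gives $g(\theta)\lesssim\theta^2/\theta'+\theta g(\theta')$. With $\theta'=\theta^{1/\tau^2}$, this recursion is solved by $\theta^\tau$. Balancing $d/\theta$ against $\theta^\tau$ leaves a concealing set of size about $d^{1/\tau}$.

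**Remarks:**

1) Theorem 3.2 uses only (1). It holds for any embedding dimension, infinite precision, and arbitrary functions $\phi,\bar\phi$. By contrast, sum pooling recovers the mean from two channels.

2) For $n\ge K^2$, a CARE model that realizes the centroid rule has $dn=\Omega(nK^\tau/\log^7K)$. This bounds the parameter count used in [1]. It is not a lower bound on sample complexity.

3) Correctness on *all* baskets matters. For a fixed distribution of baskets, hashing each item into $\lceil\log(K/\varepsilon)\rceil$ tables of $2K$ cells identifies a random basket with probability at least $1-\varepsilon$, without using pairs.

## IV. Conclusion

For catalogues with $K^2\le n\le K^{O(1)}$, the pairs in CARE reduce the dimension needed for exact selection from about $K^2$ to about $K^{5/3}$ or less. No choice of networks brings it below about $K^{1.618}$, whereas a layer over triples does. The exact exponent for pairs remains open, as does the rate at which the exponent approaches $1$ with the arity.

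## Appendix

### A. The constructions

*Proposition A.1:* Place tokens independently and uniformly in $H$ cells.

(a) Let $q,u$ be positive integers with $u$ even. Suppose there are at most $H/(12q)$ tokens, of which at most $uq$ are marked. The probability that more than $u$ marked tokens share their cell with another token is at most $2^{-u/2}$.

(b) Suppose there are at most $H/12$ tokens, of which at least $m$ are marked. The probability that every marked token shares its cell with an unmarked one is at most $12^{-m}$.

*Proof:* Place the unmarked tokens first. Part (b) is then immediate.

For (a), place the marked tokens one at a time, and let $Y$ count those that land in an occupied cell. Each does so with conditional probability at most $1/(12q)$. At most $2Y$ marked tokens end up sharing a cell, and

$$\mathbb P(Y\ge u/2)\le\binom{uq}{u/2}(12q)^{-u/2}\le(e/6)^{u/2}\le2^{-u/2}.\qquad\square$$

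*Proof of Theorem 3.1:* Put $\ell=\lceil\log n\rceil$ and $m=4K\ell$. There are at most $n^K$ baskets, and

$$n^K2^{-m/2}<1,\qquad Kn^K12^{-m}<1.\tag{2}$$

In both constructions, each item owns some tokens, and each token is assigned once and for all to a cell of a table. A set $S$ makes some tokens of its own items *active*. An active token is *blocked* if its cell contains another active token. A cell *isolates* an item $a$ if it contains an active token and all its active tokens belong to $a$. We will arrange two properties.

- **(I)** In every basket, every item is isolated by some cell.
- **(W)** A token is active for $S$ if and only if it is active for some subset of $S$ of size at most $r$.

Given these, use one channel per cell. Its value is the largest owner of an active token in that cell, or $0$ if there is none. Property (W) gives (1). By (I), the nonzero values on a basket $S$ are exactly the items of $S$.

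**Arity $2^{t-1}$.** Let $q=\lceil K^{1/(t+1)}\rceil$, and take $t$ tables of $H=12mq^2$ cells. Since $q\le 2K^{1/(t+1)}$, the total $tH$ is within the stated bound.

The tokens of each item form a forest with $4\ell$ roots at level $0$. Tokens at levels $0,\dots,t-2$ have $q$ children each, and tokens at level $t-1$ have $q^2$. Thus each item owns $4\ell q^{t+1}\ge m$ tokens at level $t$. Tokens at level $i\ge1$ are assigned to table $i$. Roots have no cell, and are declared blocked exactly when their owner is in $S$. Any other token is active exactly when its parent is blocked.

Enlarging $S$ preserves being active and being blocked. A token at level $1$ is activated by its owner alone. A token at level $i+1$ is activated by two active tokens at level $i$, namely its parent and one sharing the parent's cell. By induction, an active token at level $i$ is already active for a subset of at most $2^{i-1}$ items. This proves (W).

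We choose tables $1,\dots,t-1$ in order, so that every basket has at most $m$ blocked tokens at each level below $t$. This holds at level $0$. Suppose it holds at level $i-1$, where $1\le i\le t-1$. Each basket then has at most $mq=H/(12q)$ active tokens at level $i$, and the earlier tables determine which they are. Assign table $i$ at random, and apply Proposition A.1(a) with all these tokens marked and $u=m$. By (2), some assignment works for all baskets.

Each basket now has at most $mq^2=H/12$ active tokens at level $t$. Fix a basket $S$ and an item $a\in S$.

- If $a$ has an unblocked token below level $t$, take one of lowest level. It is not a root and its parent is blocked, so it is active. Its cell isolates $a$.
- Otherwise all level-$t$ tokens of $a$ are active. Mark them. By Proposition A.1(b), a random assignment of table $t$ fails to isolate $a$ with probability at most $12^{-m}$.

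By (2), some assignment of table $t$ gives (I).

**Arity 3.** Let $q=\lceil K^{1/5}\rceil$, and take three tables of $H=12mq^3$ cells. Then $3H\le1152K^{8/5}\ell$.

Each item owns $4\ell q^2$ *couples*. A couple consists of one token in table 1 and one in table 2, both active exactly when the owner is in $S$. Each couple has $q^3$ children in table 3, which are active exactly when both of its tokens are blocked. The owner and the owners of two blocking tokens suffice to activate them. Hence (W) holds with $r=3$.

A basket has at most $mq^2=H/(12q)$ active tokens in each of the first two tables. By Proposition A.1(a) with $u=mq$ and (2), table 1 can be chosen so that no basket has more than $mq$ blocked tokens there. For each basket, mark the partners of these tokens in table 2. By the same proposition with $u=m$, table 2 can be chosen so that no basket has more than $m$ couples with both tokens blocked.

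Thus table 3 holds at most $mq^3=H/12$ active tokens. An item of the basket that is not isolated in the first two tables has $4\ell q^5\ge m$ active tokens in table 3. Proposition A.1(b) and (2) give (I).

**Realization by networks.** Append a last channel equal to $1$. Choose distinct angles $\alpha_a\in[0,2\pi)$. Given a rule $c$, put

$$x_a=(1+\cos\alpha_a,\ 1+\sin\alpha_a,\ 0,\dots,0,\ 1),$$

$$\rho(S)=(1-\cos\alpha_{c(S)},\ 1-\sin\alpha_{c(S)},\ 0,\dots,0,\ 1).$$

The embeddings lie on a circle and $\rho(S)$ is antipodal to $x_{c(S)}$. So $c(S)$ is the unique farthest item.

It remains to arrange $\phi(x_{a_1},\dots,x_{a_r})=Z(\{a_1,\dots,a_r\})$ and $\bar\phi(Z(S))=\rho(S)$. The second requirement is consistent because $Z$ is injective on baskets. Each requirement prescribes a nonnegative function $f$ on a finite set $P$ of vectors whose last coordinate $z_*$ equals $1$. Let $\eta$ be the least $\ell^1$ distance between distinct points of $P$, and let $\sigma$ be the ReLU. The map

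$$z\mapsto\sigma\Big(\sum_{p\in P}f(p)\,\sigma\big(\sigma(z_*)-\eta^{-1}\|z-z_*p\|_1\big)\Big)$$

agrees with $f$ on $P$. It is a bias-free ReLU network, since $|s|=\sigma(s)+\sigma(-s)$. $\square$

### B. The lower bounds

Throughout, $Z$ is an $r$-ary pooling with $d$ channels on a finite set $E$. A nonempty set $T$ *hides* an item $x\notin T$ if $Z(T\cup\{x\})=Z(T)$. We begin with the result that we import.

*Proposition A.2 ([15, Theorem 1], with unit weights):* Suppose each of $d$ voters has a complete, transitive preference over the subsets of $E$, and weakly prefers every set to its subsets. For every integer $m\ge1$ there is $C\subseteq E$ with $|C|\le m$ such that every nonempty $A\subseteq E$ is strictly preferred to $C$ by fewer than $32|A|d/m$ voters.

Let voter $j$ rank sets by $Z_j$, with $Z_j(\emptyset)=-\infty$. We obtain a set $C$ of at most $m$ items, which we may take nonempty, such that

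$$\#\{j:Z_j(\{x,y\})>Z_j(C)\}\le64d/m\quad\text{for all }x,y\in E.\tag{3}$$

For $\emptyset\ne W\subseteq T$, define

$$J(x,T,W)=\{j:\ Z_j(A\cup\{x\})>Z_j(A\cup W)\text{ for some }A\subseteq T,\ |A|\le r-1\}.$$

These are the channels that may need repair when $T$ is thinned to $W$. We call such a set $A$ a *witness* for $j$.

*Proposition A.3:* If $T$ hides $x$ and $\emptyset\ne W\subseteq T$, then $W\cup R$ hides $x$ for some $R\subseteq T$ with $|R|\le r|J(x,T,W)|$.

*Proof:* For each $j\in J=J(x,T,W)$, put into $R$ a subset of $T$ of size at most $r$ that attains $Z_j(T)$. Let $T'=W\cup R$. By (1), it suffices to show $Z_j(A\cup\{x\})\le Z_j(T')$ for all $j$ and all $A\subseteq T'$ with $|A|\le r-1$.

If $j\in J$, then $Z_j(A\cup\{x\})\le Z_j(T\cup\{x\})=Z_j(T)=Z_j(T')$. If $j\notin J$, then $Z_j(A\cup\{x\})\le Z_j(A\cup W)\le Z_j(T')$. $\square$

*Proposition A.4:* Let $v_0,v_1,\dots$ be i.i.d. from any distribution on $E$, and write $W(M)=\{v_1,\dots,v_M\}$. For integers $r\le M\le M'$,

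$$\mathbb E\,|J(v_0,W(M'),W(M))|\le r^r\,d\,\frac{(M')^{r-1}}{M^r}.$$

*Proof:* Fix a channel $j$. Rank the $r$-element sets of indices $I\subseteq\{0,\dots,M'\}$ by the score $Z_j(\{v_i:i\in I\})$. Break ties by an independent, uniformly random order.

Suppose $j$ has a witness $A=\{v_i:i\in B\}$, where $B\subseteq\{1,\dots,M'\}$. Let $I$ be the best $r$-subset of $\{0,\dots,M\}\cup B$. By (1), its score is

$$Z_j(A\cup W(M)\cup\{v_0\})>Z_j(A\cup W(M)),$$

so $0\in I$. Moreover, $I$ is the best $r$-subset of $\{0,\dots,M\}\cup I$.

For a fixed $I$, this last event has probability at most $1/\binom{M+1}{r}\le(r/M)^r$, by exchangeability. At most $(M')^{r-1}$ sets $I$ contain $0$. Sum over $I$ and $j$. $\square$

*Proposition A.5:* Let $d$ be sufficiently large in terms of $r$, and let $|E|\ge d\log^3d$.

(a) If $r=2$, some item is hidden by a set of size at most $d^{1/\tau}\log^4d$.

(b) For every $r$, some item is hidden by a set of size at most $d^{r/(r+1)}\log^3d$.

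*Proof:* Put $h=\lceil\log^2d\rceil$. By (1), there is a nonempty set $C_0$ of at most $rd$ items with $Z(C_0)=Z(E)$. Every set containing $C_0$ hides every item outside it. All asymptotics below are as $d\to\infty$.

**(a) Scales.** Let $L$ be the integer with $\tau^{2L}<\log d\le\tau^{2L+2}$. For $0\le i\le L$, set

$$\theta_i=d^{\,\tau^{-2(L+1-i)}},\qquad m_i=\lceil4d/\theta_i\rceil\le5d/\theta_i.$$

Then $1\le\theta_0\le2$, so $|C_0|\le2d\le m_0\le4d$. Also $\theta_{i-1}=\theta_i^{1/\tau^2}$. The identity $\tau^2=\tau+1$ gives

$$\frac{\theta_i^2}{\theta_{i-1}}=\theta_i\theta_{i-1}^\tau=\theta_i^\tau,\qquad \frac d{\theta_L}=\theta_L^\tau=d^{1/\tau}.\tag{4}$$

For $1\le i\le L$, use (3) to choose a nonempty set $C_i$ with $|C_i|\le m_i$ and

$$\#\{j:Z_j(\{x,y\})>Z_j(C_i)\}\le16\theta_i\quad\text{for all }x,y\in E.\tag{5}$$

**Sampling.** Draw $v_0,v_1,\dots$ independently from

$$\mu=\tfrac12\,\mathrm{Unif}(E)+\frac1{2(L+1)}\sum_{i=0}^L\mathrm{Unif}(C_i).$$

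Put $x=v_0$ and $W_i=W(hm_i)$, so that $W_0\supseteq\dots\supseteq W_L$. We claim that with positive probability the following all hold:

1. $x\notin W_0$;
2. $C_i\subseteq W_i$ for $0\le i\le L$;
3. $|J(x,W_{i-1},W_i)|\le\theta_i^\tau$ for $1\le i\le L$.

The item $x$ is independent of $W_0$, and $|W_0|\le4hd\le|E|/2$. So event 1 has probability at least $1/4$.

A given item of $C_i$ has mass at least $1/(2(L+1)m_i)$. It is therefore missing from $W_i$ with probability at most $e^{-h/(2L+2)}$. Since $L=O(\log\log d)$, event 2 fails with probability at most $4d(L+1)e^{-h/(2L+2)}=o(1)$.

By Proposition A.4 and (4),

$$\mathbb E\,|J(x,W_{i-1},W_i)|\le\frac{4d\,m_{i-1}}{h\,m_i^2}\le\frac5{4h}\cdot\frac{\theta_i^2}{\theta_{i-1}}=\frac5{4h}\theta_i^\tau.$$

By Markov's inequality, event 3 fails with probability at most $5L/(4h)=o(1)$. This proves the claim. Fix an outcome in which all three events hold.

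**Thinning.** We show by induction that $W_i\cup R_i$ hides $x$ for some set $R_i$ with $|R_i|\le34^i\theta_i^\tau$. By events 1 and 2, we may take $R_0=\emptyset$.

For $i\ge1$, apply Proposition A.3 with $T=W_{i-1}\cup R_{i-1}$ and $W=W_i$. Witnesses have at most one element, so each channel of $J(x,T,W_i)$ falls under one of two cases.

- It has a witness inside $W_{i-1}$. By event 3, there are at most $\theta_i^\tau$ such channels.
- It has a witness $\{y\}$ with $y\in R_{i-1}$. Then $Z_j(\{x,y\})>Z_j(W_i)\ge Z_j(C_i)$. By (5), there are at most $16\theta_i$ such channels for each $y$.

Inequality (5) holds for every pair, so it applies even though $R_{i-1}$ depends on $x$ and on the sample. Using (4), we obtain

$$|R_i|\le2\theta_i^\tau+32\theta_i|R_{i-1}|\le(2+32\cdot34^{i-1})\theta_i^\tau\le34^i\theta_i^\tau.$$

Finally, $34^L\le(\tau^{2L})^{3.7}\le\log^{3.7}d$. Hence, for large $d$,

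$$|W_L\cup R_L|\le(5h+34^L)\,d^{1/\tau}\le d^{1/\tau}\log^4d.$$

**(b)** One thinning step suffices. Sample from $\frac12\mathrm{Unif}(E)+\frac12\mathrm{Unif}(C_0)$, and take $M'=hrd$ and $M=h\lceil d^{r/(r+1)}\rceil$. As above, $v_0\notin W(M')$ with probability at least $1/4$. Also $C_0\subseteq W(M')$ except with probability at most $rd\,e^{-h/2}=o(1)$. Proposition A.4 gives

$$\mathbb E\,|J(v_0,W(M'),W(M))|\le r^{2r-1}d^{r/(r+1)}/h.$$

So, with positive probability, $W(M')$ hides $v_0$ and this set of channels has size at most $d^{r/(r+1)}$. Proposition A.3 then gives a hiding set of size at most $M+rd^{r/(r+1)}\le d^{r/(r+1)}\log^3d$. $\square$

*Proof of Theorem 3.2:* Write $\bar a=n+1-a$, and let $E=\{2,\dots,\lfloor n/2\rfloor\}$. For nonempty $T\subseteq E$, define

$$\widehat T=\{1,n\}\cup T\cup\{\bar a:a\in T\},\qquad Z'(T)=Z(\widehat T).$$

Any $r$ or fewer items of $\widehat T$ lie in $\widehat A$ for some nonempty $A\subseteq T$ with $|A|\le r$. So $Z'$ is an $r$-ary pooling on $E$.

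If necessary, add constant channels until $d$ is large enough for Proposition A.5. This multiplies $d$ by at most a constant depending on $r$. For small $c_r$, the hypothesis gives $d\le K^2$, and hence $\log d\le2\log K$. Since $4\tau<7$ and $3(1+1/r)<7$, a sufficiently small $c_r$ also ensures two things. First, $|E|\ge d\log^3d$. Second, the size bound in Proposition A.5 is at most $(K-3)/2$, using part (a) if $r=2$ and part (b) otherwise.

Thus some $x\in E$ is hidden under $Z'$ by a set $T$ with $2|T|+3\le K$. The sets $S=\widehat T\cup\{x\}$ and $S'=\widehat T\cup\{\bar x\}$ are baskets. Both lie between $\widehat T$ and $\widehat T\cup\{x,\bar x\}$, which have the same pooled vector. By monotonicity, $Z(S)=Z(S')$.

The mean of $\widehat T$ is $(n+1)/2$, and $x<(n+1)/2<\bar x$. So the unique item farthest from the mean is $n$ in $S$ and $1$ in $S'$. A single context vector cannot be strictly farther from each of $x_1$ and $x_n$ than from the other. $\square$

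*Proof of Corollary 3.3:* A list of monotone DNFs of width at most $r$ is an $r$-ary pooling. The lower bound therefore follows from Theorem 3.2.

For the upper bounds, give the items distinct $\ell$-bit names and use the first construction in the proof of Theorem 3.1. Introduce one bit for each cell, position $p\in[\ell]$ and value $b\in\{0,1\}$. It records whether the cell holds an active token whose owner's name has value $b$ at position $p$. By (W), this bit is a monotone DNF of width at most $2^{t-1}$.

A cell isolates an item exactly when one of its two bits is on and the other is off at every position. In that case the bits spell the item's name. By (I), the isolated items are exactly those of the encoded set. The length is $2\ell$ times the number of cells. Take $t=2$ for the first bound, and any $t$ with $2/(t+1)\le\varepsilon$ for the second. $\square$
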